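# Ambiguity versus Multiple Inheritance in Efficient Learning of Entailment Graphs

Claude

*Autonomous unpublished manuscript*

*Scalable methods for learning entailment graphs assume that the graph is a forest once synonyms are merged. Language departs from this assumption in two ways: a predicate may have several senses, and a meaning may have several parents. With unlimited computation the two are equally benign, since $O(n\log n)$ labeled pairs suffice for $n$ predicates with either two senses or two parents. We show that, under a standard cryptographic assumption, they lie at opposite extremes for polynomial-time algorithms. If each predicate has at most $k$ hidden senses and the senses form a forest, then $O(k^2n\log^2 n)$ labeled pairs suffice for any fixed accuracy. This holds for every distribution on pairs, with independent label noise of a known, fixed rate. If nodes may have two parents, then for every $\delta>0$ there is a distribution on which $n^{2-\delta}$ noiseless labels give a vanishing advantage over guessing. This assumes pseudorandom functions of logarithmic depth, which exist if factoring Blum integers is hard. The lower bound rests on an unconditional construction: the reachability relation of an $n$-node acyclic graph of out-degree two can hold, on at least $n^{2-\delta}$ fixed pairs, the truth table of any sufficiently small branching program.*

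## 1. Introduction

An entailment graph records which predicates imply which others, as in *X purchase Y* ⇒ *X own Y*. The number of candidate rules is quadratic in the number of predicates, and judgments about individual rules are costly and unreliable. Global learning uses the structure of the graph to correct these judgments and to supply missing ones.

Berant, Alon, Dagan, and Goldberger (2015) made global learning scale by assuming that the graph is **forest-reducible**: after synonyms are merged and implied edges are removed, each node has at most one parent. They also documented two ways in which this assumption fails.

The first is **ambiguity**. For example, *X run Y* entails *X manage Y* in one sense and *X execute Y* in another. They identified ambiguity as the main limit on their recall and proposed latent senses as future work. The second is **multiple inheritance**. A single sense of *X purchase Y* entails both *X own Y* and *X pay for Y*, and every more specific predicate inherits both.

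It is natural to ask which of these departures an efficient learner can afford. Counting does not distinguish them, because with two senses or two parents a graph is still described by $O(n\log n)$ bits. Hardness of exact optimization does not distinguish them either, because Berant et al. proved that finding the best graph is NP-hard already for forests.

In this article, we separate the two by asking how many labeled pairs a polynomial-time algorithm needs in order to get the entailments right. The algorithm may use any internal representation. Table 1 gives the answer.

**Table 1**
Labeled pairs needed for fixed accuracy and fixed noise rate, in the worst case over distributions on pairs. The lower bound holds for every constant $\delta>0$, assuming pseudorandom functions of logarithmic depth.

| Graphs on $n$ predicates | Unlimited time | Polynomial time |
|---|---|---|
| one parent, $k$ senses | $O(kn\log n)$ | $O(k^2n\log^2 n)$ |
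| two parents, one sense | $O(n\log n)$ | more than $n^{2-\delta}$ |

Our main result is the lower bound. Any relation at all can be learned from $O(n^2)$ examples by memorization, so a second parent removes nearly the entire benefit of global structure. The same happens when a local classifier labels the hard pairs with independent errors. Exhaustive search leaves $O(n\log n)$ errors, whereas a polynomial-time algorithm cannot remove more than one error on average. The hard instances use specially chosen pairs, and most of their nodes never occur in a labeled pair.

The proof embeds a computation in a sparse graph. A path starts at one predicate and ends at another, and no node along it has room to remember both. We show that a convexity constraint nevertheless lets the path read both endpoints many times, which is enough to evaluate a pseudorandom function.

The upper bound combines an encoding of senses with known tools for matrix learning. It predicts entailments without recovering the senses themselves.

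Section 2 reviews prior work, and Section 3 defines the graph classes and the learning tasks. Section 4 treats ambiguity, and Section 5 treats multiple inheritance. Section 6 concludes. The Appendix shows that, under the planted clique assumption, the error bound of Section 4 is nearly optimal on densely labeled inputs.

## 2. Background

We first describe work on entailment graphs, and then the work in learning theory and graph algorithms on which our proofs draw.

### 2.1 Global Learning

Berant, Dagan, and Goldberger (2012) cast rule learning as the search for a maximum-weight transitive graph. Berant et al. (2015) restricted the search to forest-reducible graphs and gave fast re-attachment heuristics. Hosseini et al. (2018) used soft global constraints, and Irmai, Moeller, and Andres (2025) studied algorithms for the general optimization problem. These works evaluate accuracy empirically or bound the objective value. Our bounds concern the number of wrong entailments.

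### 2.2 Learning Relations and Its Computational Limits

Goldman, Rivest, and Schapire (1993) studied the learning of binary relations and total orders. Srebro and Shraibman (2005) bounded the sample complexity of matrices of small max-norm. Hazan, Kale, and Shalev-Shwartz (2012) used a related relaxation to learn rankings efficiently from a near-linear number of comparisons. Section 4 follows this approach, using the matching loss of Auer, Herbster, and Warmuth (1995) to handle the disjunction over senses.

Cryptographic barriers to learning are classical (Valiant 1984; Kearns and Valiant 1994), but they usually concern exponentially large domains. Decatur, Goldreich, and Ron (1999) designed classes for which efficient learners need more examples than inefficient ones. Daniely, Linial, and Shalev-Shwartz (2013) found such a gap for sparse halfspaces, under an assumption about random formulas. We know of no earlier polynomial gap for reachability in sparse graphs. The classical reductions do not give one directly, since a separate computation for every pair would need more nodes than there are pairs.

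Our construction uses the convexity idea of Behrend (1946), which also underlies the unique-path graphs of Hesse (2003). The closest precedent is due to Kosowski, Uznański, and Zuzic (2019). They change one coordinate at a time at quadratic cost, so that a shortest path must visit the midpoint of its endpoints, and they derive lower bounds for distance labels. We repeat this step many times and use it to run a program with repeated access to both endpoints.

## 3. Graph Classes and Learning Tasks

Let $V$ be a set of $n\ge2$ predicates. We write $B_{uv}=1$ if $u\Rightarrow v$ and $B_{uv}=0$ otherwise. Every predicate entails itself.

The **reduced graph** of a transitive graph is obtained by contracting its strongly connected components and taking the transitive reduction. The **parents** of a node in the reduced graph are the heads of its outgoing edges. A transitive graph is a **forest-reducible graph** (FRG) if every node has at most one parent, and a **two-parent graph** if every node has at most two. In particular, the reachability relation of an acyclic graph of out-degree at most two is a two-parent graph.

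For $1\le k\le n$, a **$k$-sense forest graph** is defined as follows. Each predicate owns between one and $k$ senses, and the senses are the nodes of an FRG. We have $u\Rightarrow v$ if and only if some sense of $u$ entails some sense of $v$. Such a graph need not be transitive. The learner knows $k$ but is told nothing else about the senses.

Fix a known rational noise rate $0\le\eta<1/2$. Constants in $O(\cdot)$ may depend on $\eta$. A **label** for $(u,v)$ is the bit $B_{uv}$, flipped with probability $\eta$ independently of everything else. We consider two tasks.

1. **Prediction.** The learner receives $m$ labeled pairs drawn independently from an unknown distribution $D$, and outputs a bit for every pair. Its error is the probability that it is wrong on a fresh pair from $D$.
2. **Correction.** The learner receives one label for each pair in a given set $P$, and outputs a bit for each of these pairs. We count the wrong bits. Copying the labels gives $\eta|P|$ errors in expectation.

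**Proposition 1**
Suppose the true graph belongs to a class $\mathcal H$ with $|\mathcal H|\ge2$. Output a member of $\mathcal H$ that disagrees with the fewest labels. The expected prediction error is $O(\log|\mathcal H|/m)$, and the expected number of correction errors is $O(\log|\mathcal H|)$. Moreover, $\log|\mathcal H|=O(n\log n)$ for two-parent graphs, and $\log|\mathcal H|=O(kn\log n)$ for $k$-sense forest graphs.

**Proof** The argument is standard (Angluin and Laird 1988). Let $\rho=2\sqrt{\eta(1-\eta)}<1$. Suppose a candidate differs from the truth on $e$ of the labeled pairs, counted with multiplicity. It fits the labels at least as well as the truth only if at least half of those labels are flipped, which has probability at most $\rho^e$.

Thus correction makes $e$ or more errors with probability at most $|\mathcal H|\rho^e$. Averaging over the sampled pairs, prediction has error at least $\varepsilon$ with probability at most $|\mathcal H|(1-\varepsilon(1-\rho))^m$. Integrating these tails gives both bounds.

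A two-parent graph is determined by naming, for each node, a representative of its component and a representative of each parent. So there are at most $(n+1)^{3n}$ of them. In a $k$-sense forest graph we may give every predicate exactly $k$ senses by adding synonyms, and the same encoding gives at most $(kn+1)^{2kn}$ graphs. ■

## 4. Efficient Learning with Ambiguous Predicates

**Theorem 1**
There is a polynomial-time algorithm that, given $k$ and $\eta$, has the following guarantees on every $k$-sense forest graph.

(a) For every distribution $D$, its expected prediction error is $O\big(k\log n\,\sqrt{n/m}\big)$.

(b) For every set $P$, its expected number of correction errors is $O\big(k\log n\,\sqrt{n|P|}\big)$.

Thus $O(k^2n\log^2n/\varepsilon^2)$ examples give expected error $\varepsilon$. We first encode the senses by short vectors, and then optimize over all short vectors.

### 4.1 Encoding Senses

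Let $h=\lceil\log_2(kn)\rceil+1$ and $\gamma=2kh$. Define

$$K=\big\{X\in\mathbb R^{V\times V}:\ X_{uv}=\langle a_u,b_v\rangle\text{ for vectors with }\|a_u\|^2,\|b_v\|^2\le\gamma\big\}.$$

This set is convex. It consists of the off-diagonal blocks of the positive semidefinite $2n\times2n$ matrices whose diagonal entries are at most $\gamma$.

**Proposition 2**
For every $k$-sense forest graph there is $X^*\in K$ such that $X^*_{uv}=0$ when $B_{uv}=0$, and $X^*_{uv}\ge1$ when $B_{uv}=1$.

**Proof** Number the nodes of the reduced forest of senses in depth-first order from the roots, starting at zero. The descendants of any node, including the node itself, form an interval of $\{0,\dots,2^{h-1}-1\}$. Every number in this range lies in $h$ dyadic intervals, and every interval is a union of at most $2h$ dyadic intervals.

Let $\mathrm{Out}(u)$ be the set of dyadic intervals that contain the number of some sense of $u$. Let $\mathrm{In}(v)$ be the set of dyadic pieces of the descendant intervals of the senses of $v$. Both sets have size at most $\gamma$, and they intersect exactly when $u\Rightarrow v$. Take $a_u$ and $b_v$ to be their indicator vectors. ■

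**Proposition 3**
For any pairs $(u_1,v_1),\dots,(u_m,v_m)$ and independent uniform signs $\sigma_j$,

$$\mathbb E\max_{X\in K}\sum_j\sigma_jX_{u_jv_j}\le4\gamma\sqrt{nm}.$$

**Proof** Grothendieck's inequality states that, for any real matrix $M$ and vectors of norm at most one,

$$\sum_{u,v} M_{uv}\langle a_u,b_v\rangle\le2\max_{r,r'\in\{\pm1\}^V}\sum_{u,v} M_{uv}r_ur'_v$$

(see Alon and Naor 2006). The maximum over $K$ is therefore at most $2\gamma$ times the maximum of $4^n$ sums, each consisting of $m$ independent uniform signs. The expectation of the latter maximum is at most $\sqrt{2m\ln4^n}\le2\sqrt{nm}$. ■

### 4.2 Learning Algorithm

The entries of $X^*$ may exceed one, because several pairs of senses may support the same rule. We use a loss that does not penalize this. Let

$$\Phi(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ z-1/2&z\ge1,\end{cases}\qquad\qquad \ell(z,y)=\Phi(z)-y\,(z-1/2).$$

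For every real $y$, the loss is convex and $(1+|y|)$-Lipschitz in $z$. For $y\in\{0,1\}$ it is nonnegative, and

$$\begin{aligned}\ell(z,0)&=0\ \text{ if }z\le0, &\qquad \ell(z,0)&\ge1/8\ \text{ if }z\ge1/2,\\ \ell(z,1)&=0\ \text{ if }z\ge1, &\qquad \ell(z,1)&\ge1/8\ \text{ if }z\le1/2.\end{aligned}\tag{1}$$

**Algorithm 1** Learning without resolving senses

*Input:* pairs $(u_j,v_j)$ with labels $A_j$, for $j=1,\dots,m$
*Output:* a bit for every pair

1. Set $y_j=(A_j-\eta)/(1-2\eta)$.
2. Find $\hat X\in K$ that minimizes $\hat R(X)=\frac1m\sum_j\ell(X_{u_jv_j},y_j)$ to within $1/m$.
3. Declare $u\Rightarrow v$ if and only if $\hat X_{uv}>1/2$.

Step 2 minimizes a convex Lipschitz function over an explicit bounded semidefinite set. It takes polynomial time by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988).

**Proof of Theorem 1** We treat both tasks together. In correction, let $m=|P|$ and let $D$ be uniform on $P$. In either task the triples $(u_j,v_j,y_j)$ are independent.

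For fixed $X$, let $R(X)=\mathbb E\hat R(X)$. The loss is affine in $y$, and the mean of $y_j$ given its pair is $B_{u_jv_j}$. Hence

$$R(X)=\mathbb E_{(u,v)\sim D}\,\ell(X_{uv},B_{uv}).$$

By (1), we have $R(X^*)=0$, and the output has error at most $8R(\hat X)$ under $D$. Since $\hat R(\hat X)\le\hat R(X^*)+1/m$ and $\mathbb E\hat R(X^*)=0$,

$$\mathbb E R(\hat X)\le\mathbb E\max_{X\in K}\big(R(X)-\hat R(X)\big)+\frac1m\le\frac2m\,\mathbb E\max_{X\in K}\sum_j\sigma_j\,\ell(X_{u_jv_j},y_j)+\frac1m .$$

The second inequality is symmetrization, which requires only independence.

By the contraction lemma, applying a $\beta$-Lipschitz function to each term multiplies the expected maximum of a randomly signed sum by at most $\beta$ (Shalev-Shwartz and Ben-David 2014, Chapter 26). We condition on the triples and take $\beta=1+1/(1-2\eta)$. Proposition 3 gives

$$\mathbb E R(\hat X)\le8\beta\gamma\sqrt{n/m}+1/m.$$

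As $\gamma=O(k\log n)$, this proves (a). Multiplying by $m$ proves (b). ■

## 5. Hardness of Learning with Two Parents

We first show how to store the truth table of a program in a two-parent graph. We then let the program compute a pseudorandom function.

### 5.1 Embedding Programs in Graphs

Write $[Q]=\{0,\dots,Q-1\}$, where $Q\ge2$. A **program with $t$ passes and width $W$** takes an input $(x,d)\in[Q]^L\times[Q]^L$, with coordinates indexed by $[L]$. Its state $w\in[W]$ is initially $0$. At step $s=iL+j$, where $i\in[t]$ and $j\in[L]$, it replaces $w$ by $\tau_s(w,x_j,d_j)$. The functions $\tau_s$ are arbitrary. The program outputs $1$ if its final state belongs to a given accepting set.

**Theorem 2**
Let $f$ be computed by a program with $t$ passes and width $W$. There is an acyclic graph of out-degree at most two, with at most

$$3\,t^2L^3WQ^4\,(2tQ)^L$$

nodes, that has the following property. It contains sources $\mathrm{bot}(x)$ for $x\in[Q]^L$, and sinks $\mathrm{top}(y,b)$ for $y\in[2Q]^L$ and $b\in[LQ^2]$. Writing $d=y-x$, there is a path from $\mathrm{bot}(x)$ to $\mathrm{top}(y,b)$ if and only if $d\in[Q]^L$ and

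$$b>\|d\|^2,\qquad\text{or}\qquad b=\|d\|^2\ \text{ and }\ f(x,d)=1.\tag{2}$$

For suitable parameters, the graph has roughly $Q^L$ nodes and holds all $Q^{2L}$ values of $f$. A node therefore cannot store both $x$ and $d$. Instead, a path guesses $d$ afresh in every pass, one coordinate at a time. It remembers only a running sum of its guesses and the sum of their squares. These two sums force all the guesses to agree.

**Proof** The **inner nodes** are the tuples $(s,z,c,w)$, consisting of

- a step $s\in\{0,\dots,tL\}$,
- a position $z\in[2tQ]^L$,
- a cost $c\in[tLQ^2]$, and
- a state $w\in[W]$.

Set $\mathrm{bot}(x)=(0,tx,0,0)$. The nodes $\mathrm{top}(y,b)$ are additional. There are two kinds of edges.

1. Let $s=iL+j<tL$, and let $e_j$ be the $j$th unit vector. For every $a\in[Q]$, add the edge
$$(s,z,c,w)\ \to\ \big(s+1,\ z+ae_j,\ c+a^2,\ \tau_s(w,\xi,a)\big),\qquad \xi=\Big\lfloor\frac{z_j-ia}{t}\Big\rfloor\bmod Q,$$
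provided that its head is an inner node.
2. Add the edge $(tL,ty,c,w)\to\mathrm{top}(y,b)$ if $c<tb$, or if $c=tb$ and $w$ is accepting.

The graph is acyclic, the bottom nodes are sources, and the top nodes are sinks.

A path from $\mathrm{bot}(x)$ to step $tL$ is specified by vectors $a^0,\dots,a^{t-1}\in[Q]^L$, where $a^i_j$ is the choice made at step $iL+j$. Every such sequence gives a path, since coordinates stay at most $2t(Q-1)$ and the cost stays at most $tL(Q-1)^2$. The path ends with

$$z=tx+\sum_ia^i,\qquad c=\sum_i\|a^i\|^2.$$

It can continue to $\mathrm{top}(y,b)$ only if $\sum_ia^i=td$. The integer vector $d$ is then an average of points of $[Q]^L$, so $d\in[Q]^L$. Expanding squares gives

$$c=t\|d\|^2+\sum_i\|a^i-d\|^2.\tag{3}$$

For $d\in[Q]^L$, call the path with every $a^i=d$ the **straight path**. There are three cases.

*Case 1:* $b<\|d\|^2$. By (3), every path ending at position $ty$ has $c>tb$, so none reaches $\mathrm{top}(y,b)$.

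*Case 2:* $b>\|d\|^2$. The straight path has $c<tb$, so it reaches $\mathrm{top}(y,b)$.

*Case 3:* $b=\|d\|^2$. By (3), the straight path is the only one ending at position $ty$ with $c\le tb$, and it has $c=tb$. Just before step $iL+j$ it has $z_j=tx_j+id_j$, and it chooses $a=d_j$. Hence $\xi=x_j$, and its states are exactly those of the program on input $(x,d)$. It reaches $\mathrm{top}(y,b)$ if and only if $f(x,d)=1$.

This proves (2), and it remains to reduce the out-degree. There are at most $2t^2L^2WQ^2(2tQ)^L$ inner nodes, each with at most $LQ^2$ outgoing edges. Replace the outgoing edges of each node by a balanced binary tree leading to the same heads. This preserves acyclicity and reachability among the original nodes, and it multiplies the number of inner nodes by at most $LQ^2$. Adding the $LQ^2(2Q)^L$ top nodes gives the stated bound. ■

We now fix the parameters. Given $\delta\in(0,1)$, let $L=\lceil24/\delta\rceil$. For large $n$, let $Q=2^q$ be the largest power of two with $Q^{L+6}\le n$. Identify the bottom and top nodes with a fixed subset $U\subseteq V$, and let

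$$P_\delta=\big\{\big(\mathrm{bot}(x),\ \mathrm{top}(x+d,\|d\|^2)\big):\ x,d\in[Q]^L\big\}.$$

Distinct inputs $(x,d)$ give distinct pairs.

**Corollary 1**
For all large $n$, we have $|P_\delta|\ge n^{2-\delta/2}$. For every $f$ computed by a program with $t,W\le Q^{1/L}$, there is a two-parent graph $G_f$ on $V$ whose entries on $P_\delta$ are the values of $f$. Its other entries on $U\times U$ do not depend on $f$ and are computable in time polynomial in $n$.

**Proof** We have $|P_\delta|=Q^{2L}\ge4^{-L}n^{2-12/(L+6)}$, and $12/(L+6)<\delta/2$. For large $n$, the graph of Theorem 2 has at most

$$3L^32^LQ^{L+5+3/L}\le Q^{L+6}\le n$$

nodes. Pad it with isolated nodes and take its reachability relation. The claims about the entries follow from (2) and from the fact that $U$ consists of sources and sinks. ■

### 5.2 The Lower Bound

**Assumption A.** There are a constant $C$ and, for each $\lambda$, a distribution on functions $F:\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each function has a fan-in-two circuit of depth at most $C\log_2\lambda$. Oracle circuits of size polynomial in $\lambda$ distinguish $F$ from a uniformly random function with advantage $\lambda^{-\omega(1)}$.

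Naor and Reingold (2004) construct such functions from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. We take these assumptions against polynomial-size circuits. Some hardness assumption is necessary, because if $\mathrm P=\mathrm{NP}$ then the search in Proposition 1 takes polynomial time.

**Theorem 3**
Suppose Assumption A holds, and fix $\delta\in(0,1)$. For every randomized polynomial-time learner and all sufficiently large $n$, the following hold.

(a) Let $D$ be uniform on $P_\delta$, let $\eta=0$, and let $m\le n^{2-\delta}$. On some two-parent graph, the expected prediction error is at least $1/2-n^{-\delta/2}$. This remains true if the learner chooses its $m$ pairs adaptively from $U\times U$.

(b) Let $0<\eta<1/2$, and let the labeled set be either $P_\delta$ or all of $U\times U$. On some two-parent graph, the expected number of correction errors on $P_\delta$ is at least $\eta|P_\delta|-1$.

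**Proof** Let $\lambda=\lfloor Q^{1/(2CL)}\rfloor$, so that $n$ and $\lambda$ are polynomially related. An input $(x,d)$ has $2qL=O(\log n)$ bits, which is at most $\lambda$ for large $n$. Draw $F$ as in Assumption A, and let $f(x,d)$ be its value on these bits padded with zeros.

Barrington's theorem (1989) converts a fan-in-two circuit of depth $H$ into a branching program of width five with at most $4^H$ instructions, each reading one fixed input bit. One pass can execute one instruction. So $f$ has a program with $W=5$ and $t\le\lambda^{2C}\le Q^{1/L}$, and Corollary 1 provides the two-parent graph $G_f$.

Consider the following test, which has oracle access to $f$. It supplies the learner with the labels required by the task, adding the noise itself. It then picks a uniform pair from $P_\delta$ and reports whether the learner's output on that pair is wrong. By Corollary 1, every entry on $U\times U$ is either known in advance or given by one oracle call. The test never needs to construct $G_f$, and it has size polynomial in $\lambda$.

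Now run the test with a uniformly random function as its oracle, stopping the learner at its polynomial time bound if necessary. The entries on $P_\delta$ are independent fair bits, and all other entries on $U\times U$ are fixed.

In (a), the learner has seen the chosen pair with probability at most $m/|P_\delta|\le n^{-\delta/2}$. Otherwise the entry is independent of everything the learner has seen. The learner is therefore wrong with probability at least $1/2-n^{-\delta/2}/2$.

In (b), conditionally on all the labels, each entry on $P_\delta$ equals its own label with probability $1-\eta$. Any output for that entry is therefore wrong with probability at least $\eta$.

By Assumption A, these probabilities change by $n^{-\omega(1)}$ when the oracle is pseudorandom. Since $|P_\delta|\le n^2$, both claimed bounds hold on average over the graphs $G_f$. Each therefore holds for at least one of them. ■

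The hard graphs can also be made shallow. Suppose that, for some $0<c<1$, the functions in Assumption A allow advantage at most $2^{-\lambda^c}$ to circuits of size $2^{\lambda^c}$. The proof then works with $\lambda=\lceil(\log_2 n)^{2/c}\rceil$. Every path in the construction has length $O(tL\log(LQ))$, which is now polylogarithmic in $n$.

### 5.3 An Unconditional Consequence

Transitivity and forest-reducibility are both expressed by constraints on triples of nodes. The next result uses no hardness assumption. It shows that the two-parent property imposes no constraint at all on small sets of pairs in $P_\delta$.

**Corollary 2**
For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some distribution on two-parent graphs makes the entries of any $n^c$ or fewer pairs in $P_\delta$ independent fair bits.

**Proof** Choose a prime $p$ between $Q^{1/L}/4$ and $Q^{1/L}/2$. Regard the $2qL$ bits of $(x,d)$ as the coefficients of a polynomial $g_{x,d}$ over $\mathbb F_p$. For a uniformly random table $T:\mathbb F_p^2\to\{0,1\}$, let

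$$f(x,d)=\bigoplus_{i\in\mathbb F_p}T\big(i,\,g_{x,d}(i)\big).$$

Pass $i$ accumulates $g_{x,d}(i)$, updates a parity bit, and resets the accumulator. This takes $p$ passes and width $2p$, so Corollary 1 applies.

Two distinct polynomials of this form agree at fewer than $2qL$ points. Among any $p/(2qL)$ or fewer inputs, each therefore reads a table entry that none of the others reads. Their values are independent fair bits, and $p/(2qL)=n^{\Omega(1)}$. ■

## 6. Conclusions

Exact optimization is NP-hard with or without the forest assumption, yet the assumption matters greatly for efficient learning. With one parent per sense and boundedly many senses per predicate, a near-linear number of noisy labels suffices. With two parents, and under Assumption A, a nearly quadratic number of noiseless labels is needed in the worst case. A model that keeps a forest and adds latent senses thus retains a guarantee that a model with unrestricted second parents loses.

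Three questions remain. First, our algorithm does not produce a sense inventory, and it would be useful to know when a small one can be found efficiently. Second, our lower bound leaves the nodes outside $U$ unlabeled, so it does not settle the uniform distribution on all of $V\times V$. Third, the results are worst-case bounds, and we have not evaluated Algorithm 1 on linguistic data.

## Appendix A. Near-Optimality of the Correction Bound

When $|P|=\Theta(n^2)$, Theorem 1 leaves $O(kn^{3/2}\log n)$ errors, whereas exhaustive search leaves $O(kn\log n)$. We show that, at noise rate $2/5$, the planted clique assumption makes this gap unavoidable. Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013). Splitting an observation into independent copies is a device from this line of work (Brennan, Bresler, and Huleihel 2018). Luo and Gao (2024) proved related bounds for block models against low-degree polynomials.

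**Assumption B.** For every $\alpha\in(0,1/2)$, polynomial-size circuits have advantage $o(1)$ in distinguishing the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\alpha}\rceil$ random nodes.

**Theorem 4**
Suppose Assumption B holds. Let $\eta=2/5$, $P=\{(u,v):u<v\}$, and $1\le k\le\sqrt n$, and fix $\delta\in(0,1)$. For all large $n$, any randomized polynomial-time learner makes more than $kn^{3/2-\delta}$ expected correction errors on some $k$-sense forest graph.

**Proof** Suppose that, for infinitely many $n$, a learner makes at most this many expected errors on every such graph. Set

$$N=\lfloor n/2\rfloor,\qquad \alpha=\delta/10,\qquad \kappa=\lceil N^{1/2-\alpha}\rceil,\qquad r=\lfloor N/\kappa\rfloor.$$

A **layer** is a family of $r$ disjoint subsets of $V$, each of size $\kappa$. Any $k$ layers define a symmetric $k$-sense forest graph: each predicate has one sense per layer, and senses in the same subset are synonyms.

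We define two product distributions on $(A,Z)\in\{0,1\}\times\{\pm1\}$. Under $\mu_0$, we have $\Pr[A=1]=2/5$ and $\Pr[Z=1]=1/2$. Under $\mu_1$, these probabilities are $3/5$ and $2/3$. Since $\mu_1\le2\mu_0$ pointwise, $2\mu_0-\mu_1$ is also a distribution.

Given a graph on $N$ nodes, perform the following test.

1. Add $n-N$ new nodes and choose $r-1$ disjoint $\kappa$-sets among them. Also choose $k-1$ independent uniform layers on all $n$ nodes. Call a pair **known** if it lies inside any of these sets.
2. Independently for each pair of old nodes, draw $(A,Z)$ from $\mu_1$ if the pair is an edge, and from $2\mu_0-\mu_1$ otherwise. For every other pair, draw from $\mu_0$. On known pairs, replace $A$ by a fresh bit of mean $3/5$.
3. Rename the nodes uniformly at random and run the learner on the labels $A$. Let $S$ be the set of pairs that are not known and on which the learner outputs $1$.
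4. Accept if $|S|\le n^{2-\delta/2}$ and $\sum_{S}Z\ge\kappa^2/20$.

Suppose there is no planted clique. Then every pair is first drawn from $\mu_0$, so the $Z$ values are independent fair signs, independent of $S$. By Chebyshev's inequality, the test accepts with probability $O(n^{2-\delta/2}/\kappa^4)=o(1)$.

Suppose there is a planted clique. It completes the $r-1$ sets of Step 1 to a layer. After renaming, we have $k$ independent uniform layers, and the learner sees their graph with independent noise of rate $2/5$. The $kr$ sets therefore play symmetric roles.

Call a pair **private** if it lies in exactly one of these sets. By symmetry, the expected number of errors on private pairs of the planted clique is at most

$$\frac{kn^{3/2-\delta}}{kr}=O(\kappa n^{1/2-\delta})=o(\kappa^2).$$

A pair of the clique fails to be private with probability at most $k\kappa/n=o(1)$. Every pair of $S$ outside the clique is an error, and the expected number of errors is at most $n^{2-\delta}$. By Markov's inequality, with probability $1-o(1)$ the set $S$ contains at least $\kappa^2/3$ pairs of the clique and has size at most $n^{2-\delta/2}$.

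Condition on the layers, the labels, and the learner's random choices. The $Z$ values on $S$ are independent, with mean $1/3$ inside the clique and mean $0$ outside it. On the event above, their sum has mean at least $\kappa^2/9$ and variance at most $n^{2-\delta/2}=o(\kappa^4)$. The test accepts with probability $1-o(1)$, contradicting Assumption B. ■
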